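# On-line solution of two-sided linear systems in max-algebra: a strongly polynomial test for bounded serial depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $A\otimes x=B\otimes x$ whose variables are times of events within a given finite horizon. Some events end operations of uncertain duration. Each such duration lies in a given interval of positive numbers and is observed only when the operation ends; the scheduler may then react at once. Let $k$ be the largest number of these operations that a solution can place in series. We prove that the system can be satisfied on-line for all durations if and only if it can be satisfied on-line when at most $k$ operations exceed their minimum durations. This can be decided in time $L^{O(k)}$, where $L$ is the input length, and a policy is constructed whenever one exists. For fixed $k$ the test is strongly polynomial, however many operations run in parallel. Under the exponential time hypothesis the exponent cannot be made $o(k)$. For unrestricted $k$ the problem is PSPACE-complete.

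*Keywords:* Max-algebra; Two-sided equation; Uncertain duration; Dynamic controllability; Strongly polynomial algorithm

## 1. Introduction

Suppose that several workshops make parts for products which must be ready in pairs. Workshop $j$ opens at time $x_j$. It needs $a_{ij}$ time units for the first product of pair $i$ and $b_{ij}$ for the second. A product is ready when its last part is, so the pairs are synchronised exactly when

$$\max_j\,(a_{ij}+x_j)=\max_j\,(b_{ij}+x_j)\qquad(i=1,\dots,m). \tag{1}$$

With $\oplus=\max$ and $\otimes=+$ this is the two-sided system $A\otimes x=B\otimes x$ considered by Butkovič and Zimmermann [4].

In a real plant many durations are known only within limits. One learns that a part is late by waiting for it, and workshops that have opened in the meantime cannot be rescheduled. The synchronisation problem then asks for a *policy*: a rule that uses only past observations and produces a solution of (1) whatever the durations turn out to be. We determine the complexity of this problem.

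The case of known durations has a long history. The algorithm of [4] was announced as strongly polynomial, but Bezem, Nieuwenhuis and Rodríguez-Carbonell [2] showed that it can take exponentially many steps. Solvability of (1) is equivalent to solving a mean-payoff game [1,15]. Strong polynomiality was obtained only in 2026, through the recursive search of OpenAI [17]; explicit bounds are given by Comin [8].

For uncertain durations, the existence of a policy is called dynamic controllability [18]. It is decidable in polynomial time when every constraint bounds the difference of two times [16]. Such constraints cannot express (1). With arbitrary disjunctions the problem is PSPACE-complete [3], and it is NP-hard even without uncertainty. The closest earlier work is that of Comin and Rizzi [9], who treat max-type constraints with Boolean observations by solving a mean-payoff game of size exponential in the number of observations. In our problem there is a continuum of scenarios, and the order of decisions and observations depends on both the policy and the scenario.

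We assume a finite horizon, positive minimum durations, and immediate observation and reaction. The decisive parameter is then the *serial depth* $k$, the largest number of uncertain operations that can follow one another without overlap in a solution. For example, $k=1$ if the workshops with uncertain durations must all open before any uncertain part can be finished. We prove the following.

- A policy exists if and only if one exists for the scenarios with at most $k$ overruns (Theorem 4.3).
- This is decidable in time $L^{O(k)}$, and in strongly polynomial time for fixed $k$. The number of uncertain operations is unrestricted, and their starting times may depend on earlier observations (Theorem 5.1).
- The problem is PSPACE-complete for unrestricted $k$. Under the exponential time hypothesis, linear growth of the exponent in $k$ is necessary (Theorem 5.2).

Combining strategies by an operation that preserves the constraints is the idea behind Chen's collapsibility [6], where the order of moves is fixed in advance. Here the order is not fixed, and the combination has to be made in real time. We show that the schedules able to absorb further overruns form max-algebraic cones. These cones are described by exponentially many inequalities, but sorting reduces to polynomially many the ones that matter at a given point. This allows us to use the fixed-point algorithm of [17] as a subroutine.

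## 2. Formulation of the problem

Let $N=\{1,\dots,n\}$ be the set of events. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and identify a scalar with the corresponding constant vector. Entries of $A$ and $B$ may be $-\infty$, provided that each side of each equation has a finite entry. Inequalities are covered, since $\alpha\le\beta$ means $\alpha\vee\beta=\beta$.

A non-empty set $C\subset N$ consists of the ends of the uncertain operations. Operation $c\in C$ has a starting event $s(c)\in N\setminus C$ and bounds $0<l_c\le u_c$. A horizon $H>0$ is also given. All finite data are rational, and after a change of the time unit we take them to be integers. Their total binary length, together with the description of the instance, is $L$.

Let $M$ be the set of $x\in\mathbb R^n$ satisfying (1) and

$$x_i-x_j\le H\qquad(i,j\in N), \tag{2}$$

$$l_c\le x_c-x_{s(c)}\le u_c\qquad(c\in C). \tag{3}$$

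A *scenario* is a vector $d\in D=\prod_{c\in C}[l_c,u_c]$. Operation $c$ *overruns* if $d_c>l_c$. The set of scenarios with at most $r$ overruns is denoted by $D_r$.

A *policy on* $D'\subseteq D$ is a map $X:D'\to M$ such that $X_c(d)=X_{s(c)}(d)+d_c$ for all $c\in C$ and, for distinct $d,d'\in D'$,

$$X(d)\wedge\theta=X(d')\wedge\theta,\qquad\text{where }\ \theta=\min\{X_c(d)\wedge X_c(d')\mid d_c\ne d'_c\}. \tag{4}$$

Thus two schedules agree before the first moment at which their scenarios can be told apart. Our task is to decide whether there is a policy on $D$, and to construct one if there is.

Operations $c_1,\dots,c_r$ are *in series* in $x$ if $x_{c_i}\le x_{s(c_{i+1})}$ for all $i<r$. For $M\neq\emptyset$, the *serial depth* $k$ is the largest $r$ for which this happens in some $x\in M$. Clearly $1\le k\le\min(|C|,\,H/\min_c l_c)$. If $M=\emptyset$ we put $k=1$.

A map $F:\mathbb R^n\to\mathbb R^n$ is a *min-max map* if each coordinate is built from terms $x_j+\gamma$, $\gamma\in\mathbb Z$, by finitely many maxima and minima. Such a map is monotone, commutes with the addition of scalars and is nonexpansive in the maximum norm. Rounding commutes with maxima, minima and the addition of integers, so

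$$\lfloor F(x)+t\rfloor=F(\lfloor x+t\rfloor),\qquad F(x)=\int_0^1F(\lfloor x+t\rfloor)\,dt. \tag{5}$$

Hence any value of $F$ can be found from its values at no more than $n+1$ integer points.

By a *cone* we mean a set $K=\{x\mid x\le F(x)\}$, with $F$ a min-max map, all of whose elements satisfy (2). The empty set is a cone. So is $M$: each of its constraints is a collection of upper bounds on single variables, such as $x_j\le\max_h(b_{ih}+x_h)-a_{ij}$, and $F_j$ is the minimum of the bounds on $x_j$.

**Lemma 2.1.** *A cone $K$ is topologically closed, and is closed under $\vee$ and the addition of scalars. If $K\ne\emptyset$, then for every $y$ the set $\{x\in K\mid x\le y\}$ has a maximum element $\pi_K(y)$, and $\pi_K$ is a min-max map.*

**Proof.** The first statement follows from the properties of $F$. Write each $F_j$ as a maximum of minima. Selecting one minimum for each $j$ represents $K$ as a finite union of polyhedra given by inequalities $x_j\le x_i+\gamma$. Regard such an inequality as an arc $i\to j$ of length $\gamma$.

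The polyhedron is non-empty exactly when there is no negative cycle. In that case its maximum element below $y$ has coordinates $\min_i(y_i+\operatorname{dist}(i,j))$. The maximum of these vectors over the non-empty polyhedra belongs to $K$, and is $\pi_K(y)$. □

We use the following consequence of [17], in the form stated in [14, Lemma 4].

**Theorem 2.1.** *Let $g:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. A dyadic point $x$ with $\|g(x)-x\|_\infty\le2^{-q}$ can be found in bit time polynomial in $n$ and $q$, including the lengths of all queries and answers.*

## 3. The algorithms

For $P\subseteq C$ let

$$M(P)=\{x\in M\mid x_c=x_{s(c)}+l_c\ \text{ for all } c\in C\setminus P\}.$$

This is the cone of schedules in which only operations of $P$ may overrun.

We define sets $K(P)\subseteq M(P)$, for $|P|\le k$, by downward induction. If $|P|=k$, put $K(P)=M(P)$. Now let $|P|<k$. Whenever an operation $c\in C\setminus P$ is under discussion, we write $s=s(c)$ and $P+c=P\cup\{c\}$.

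Let $Z(P,c)$ consist of those $z\in K(P+c)$ with $z_c=z_s+u_c$ such that, for every $\tau\in[z_s+l_c,z_c]$, some $w\in K(P+c)$ satisfies

$$w_c\le\tau,\qquad w_j=z_j\ \text{ whenever } z_j\le\tau. \tag{6}$$

Thus $z$ is a plan for the longest duration of $c$, and each initial part of it is compatible with an earlier end of $c$.

Let $K(P)$ consist of those $x\in M(P)$ such that, for every $c\in C\setminus P$, some $z\in Z(P,c)$ satisfies

$$z_s=x_s,\qquad z_j\le x_j\ \text{ whenever } x_j<x_s+l_c. \tag{7}$$

We next rewrite these conditions as inequalities. For $J\subseteq N$ with $s\in J$, put

$$\mu_J(x)=\max_{j\in J}x_j,\qquad U^J_j(x)=\begin{cases}x_j\wedge(x_s+H)&\text{if } j\in J,\\ x_s+H&\text{otherwise.}\end{cases}$$

If also $c\notin J$, let $V^J(x)$ be $U^J(x)$ with coordinate $c$ replaced by $(x_s+l_c)\vee\mu_J(x)$.

If $K(P+c)$ is empty, so is $Z(P,c)$. If some $Z(P,c)$ is empty, so is $K(P)$. Apart from these cases, write $\pi'=\pi_{K(P+c)}$ and $\pi''=\pi_{Z(P,c)}$. We shall show that $Z(P,c)$ is described by

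$$z\le\pi'(z),\qquad z_s\le z_c-u_c,\qquad z_j\le\pi'_j(V^J(z))\quad(s,j\in J,\ c\notin J), \tag{8}$$

and that $K(P)$ is described by the inequalities of $M(P)$ together with

$$x_s\le\pi''_s(U^J(x))\vee(\mu_J(x)-l_c)\qquad(c\in C\setminus P,\ s\in J). \tag{9}$$

In both cases the defining map $F$ takes, for each variable, the minimum of its upper bounds.

The first algorithm computes $\pi_K(y)$ for an integer vector $y$ and a cone $K$ given by evaluations of $F$. Let $R$ be the least power of two exceeding $H$, and let $\varepsilon$ be the largest power of two not exceeding $1/(16nR)$.

**Algorithm I**

1. Put $\alpha:=\min_jy_j$ and $y:=(y-\alpha)\wedge H$.
2. Define $f(x)=(-R)\vee(y\wedge F(x))$ and $g(x)=(1-\varepsilon)f(x)+\varepsilon R$.
3. Apply Theorem 2.1, rescaled to $[-R,R]^n$, to find $x$ with $\|g(x)-x\|_\infty\le\varepsilon/8$. Evaluate $F$ by means of (5).
4. Round $x$ to a nearest integer vector $h$. If $h\le F(h)$, return $h+\alpha$. Otherwise report $K=\emptyset$.

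The second algorithm decides whether a policy exists.

**Algorithm II**

1. Apply Algorithm I to $M$. If $M=\emptyset$, there is no policy, STOP.
2. For $r=2,3,\dots$, test for every sequence of $r$ operations whether it is in series in some $x\in M$. Let $k+1$ be the first $r$ for which no sequence passes.
3. Apply Algorithm I to $K(\emptyset)$ with $y=0$. Use Algorithm I recursively to test the inner cones for emptiness and to evaluate the projections in (8) and (9).
4. If $K(\emptyset)=\emptyset$, there is no policy. Otherwise return $x^0=\pi_{K(\emptyset)}(0)$.

To construct the policy we need to know how a schedule responds to one overrun. Let $|P|<k$, $v\in K(P)$ and $c\in C\setminus P$. Put

$$z=\pi''(U^J(v)),\qquad\text{where } J=\{j\mid v_j<v_s+l_c\}.$$

Let $\tau_0<\dots<\tau_r=z_c$ list the number $z_s+l_c$ and all values $z_j$ in $[z_s+l_c,z_c]$. Put $w^r=z$. For $i<r$ put $w^i=\pi'(V^{J_i}(z))$, where $J_i=\{j\mid z_j\le\tau_i\}$. The *response* of $(v,P)$ to $c$ is

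$$y(\tau)=\bigvee_{i=0}^r\bigl(w^i-\max(\tau_i-\tau,0)\bigr),\qquad v_s+l_c\le\tau\le v_s+u_c. \tag{10}$$

The third algorithm computes $X(d)$. It gives each operation $c$ a starting time $t_c$ and a response $y^c$. We write

$$y^c[t]=y^c\bigl((t\vee(t_c+l_c))\wedge(t_c+d_c)\bigr)$$

for the state of this response at time $t$. The extra index $0$ stands for the initial schedule, with $y^0[t]=x^0$ and $P_0=\emptyset$.

**Algorithm III**

1. Put $x:=x^0$ and let $E$ be the list $(0)$.
2. If $E$ contains all operations, return $X(d)=x$, STOP. Otherwise take the operation $c\notin E$ with least $x_{s(c)}$, breaking ties by index, and put $t_c:=x_{s(c)}$.
3. Let $e$, the *parent* of $c$, be the first member of $E$ with $y^e_{s(c)}[t_c]=t_c$. Put $v^c:=y^e[t_c]$ and $P_c:=P_e+c$.
4. Let $y^c$ be the response of $(v^c,P_e)$ to $c$. Put $x:=x\vee y^c(t_c+d_c)$, append $c$ to $E$, and go to 2.

**Remark 3.1.** Correctness is proved in Section 4 and the running times are estimated in Section 5. Although Algorithm III takes the whole scenario as input, we shall prove that its output satisfies (4). To use it on-line, evaluate $X$ with the observed durations for finished operations and with $u_c$ for the others, and repeat after each completion. By (4), this schedule agrees with the true one until the next completion.

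## 4. Theoretical background of the algorithms

**Theorem 4.1.** *All the sets $Z(P,c)$ and $K(P)$ are cones. Apart from the empty cases noted above, they are described by (8) and (9) when $|P|<k$. To evaluate their defining maps at a point, at most $n$ sets $J$ are needed for each $c$, and these are found by sorting.*

**Proof.** We use downward induction on $|P|$, starting from the cones $M(P)$ with $|P|=k$. By Lemma 2.1 the right-hand sides of (8) and (9) are coordinates of min-max maps, so it suffices to verify the descriptions.

Let $z\in Z(P,c)$. The first two conditions of (8) clearly hold. Given $J$, put $\tau=(z_s+l_c)\vee\mu_J(z)$. Take $w=z$ if $\tau\ge z_c$, and take $w$ from (6) otherwise. Then $w_c\le\tau$ and $w$ agrees with $z$ on $J$. By (2), also $w\le z_s+H$. Hence $w\le V^J(z)$, and $\pi'_j(V^J(z))\ge w_j=z_j$ for $j\in J$.

Conversely, (8) implies $z\in K(P+c)$ and $z_c=z_s+u_c$. Let $z_s+l_c\le\tau<z_c$ and $J=\{j\mid z_j\le\tau\}$. Then $w=\pi'(V^J(z))$ satisfies (6). For $\tau=z_c$ take $w=z$.

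Now let $x\in K(P)$, let $z$ satisfy (7), and let $s\in J$. If $\mu_J(x)\ge x_s+l_c$, then (9) holds. Otherwise $z\le U^J(x)$, and so $\pi''_s(U^J(x))\ge z_s=x_s$.

Conversely, apply (9) to $J=\{j\mid x_j<x_s+l_c\}$, which contains $s$ because $l_c>0$. The second term on the right is less than $x_s$. Therefore $z=\pi''(U^J(x))$ satisfies (7).

Finally, fix any $x\in\mathbb R^n$ and enlarge $J$ to $\{j\mid x_j\le\mu_J(x)\}$, omitting $c$ in the case of (8). This leaves $\mu_J(x)$ unchanged and does not increase $U^J(x)$ or $V^J(x)$. As the projections are monotone, the minima over $J$ are attained at these initial segments of the sorted order. □

The proof also shows that the vectors used in (10) have the intended properties: $z$ satisfies (7) for $v$, and $w^i$ satisfies (6) for $\tau_i$.

**Theorem 4.2.** *Algorithm I returns $\pi_K(y)$ if $K\neq\emptyset$, and reports $K=\emptyset$ otherwise.*

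**Proof.** The argument is the usual one of discounting and rounding (compare [19]). If $K=\emptyset$, the test in step 4 fails. Assume $K\ne\emptyset$. By (2), step 1 changes the projection only by the shift $\alpha$. Let $p=\pi_K(y)$ for the new $y$. It is an integer vector. Some $p_j$ equals $y_j\ge0$, since otherwise $p$ could be increased by a scalar. Hence $p\ge-H>-R$.

The map $g$ is a monotone contraction of $[-R,R]^n$. Let $x^*$ be its fixed point. Since $p\le f(p)\le g(p)$, iteration of $g$ gives $p\le x^*$. Moreover,

$$x^*\le f(x^*)+2\varepsilon R\le f(x^*)+\frac1{8n}.$$

For each $j$, the set of $t\in[0,1)$ with $\lfloor x^*_j+t\rfloor>\lfloor f_j(x^*)+t\rfloor$ therefore has measure at most $1/(8n)$. Choose $t\in(3/4,1)$ outside these $n$ sets and put $v=\lfloor x^*+t\rfloor$.

By (5) and the integrality of $y$ and $R$, we have $v\le f(v)$. As $v\ge p>-R$, this means $v\le y\wedge F(v)$, and so $v\le p$. It follows that $p\le x^*<p+1/4$. The point found in step 3 is within $1/8$ of $x^*$, so it rounds to $p$. □

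**Lemma 4.1.** *The response (10) takes values in $K(P+c)$ and is nondecreasing in $\tau$. Moreover:*

(a) *$y_c(\tau)=\tau$;*

(b) *if $v_j<v_s+l_c$, then $y_j(\tau)\le v_j$;*

(c) *if $y_j(\tau)<\tau$, then $y_j(\tau')=y_j(\tau)$ for all $\tau'\ge\tau$.*

**Proof.** Membership follows from Lemma 2.1, and monotonicity is clear. Coordinate $c$ of every term in (10) is at most $\tau$, with equality for $i=r$. This gives (a). In case (b) we have $z_j\le v_j<\tau_0$, so $w^i_j=z_j\le v_j$ for every $i$.

For (c), we first show that $z_j<\tau$. If $z_j\ge z_c$, the term $i=r$ gives $y_j(\tau)\ge\tau$. If $\tau\le z_j<z_c$, then $z_j=\tau_i$ for some $i$, and coordinate $j$ of that term equals $\tau$. Both cases contradict the assumption.

Let $h$ be the last index with $\tau_h\le\tau$. The number $z_j$ is either less than $\tau_0$ or one of the $\tau_i$, so $z_j\le\tau_h$. Hence $w^i_j=z_j$ for all $i\ge h$, and $y_j(\tau)\ge z_j$. As $\tau$ increases, only the terms with $i>h$ change, and their coordinate $j$ never exceeds $z_j$. □

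Monotonicity and (c) imply

$$y(\tau)\wedge\tau=y(\tau')\wedge\tau\qquad(\tau\le\tau'). \tag{11}$$

**Theorem 4.3.** *For an instance as in Section 2 with serial depth $k$, the following are equivalent:*

(i) *there is a policy on $D$;*

(ii) *there is a policy on $D_k$;*

(iii) *$K(\emptyset)\ne\emptyset$.*

*If they hold, Algorithm III defines a policy on $D$.*

**Proof.** Clearly (i) implies (ii).

Assume (ii), and let $X$ be a policy on $D_k$. We show by downward induction on $|P|\le k$ that $X(d)\in K(P)$ whenever all overruns of $d$ belong to $P$. This is clear for $|P|=k$.

Let $|P|<k$ and $c\in C\setminus P$, and vary $d_c$ alone. For any two of the resulting scenarios, the number $\theta$ in (4) exceeds the earlier of the two starting times of $c$. Hence $c$ has the same starting time $t$ in all of them. Denote by $x(\tau)$ the schedule in which $c$ ends at $\tau$, and put $z=x(t+u_c)$. By induction $x(\tau)\in K(P+c)$, and (4) gives

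$$x(\tau)\wedge\tau=z\wedge\tau. \tag{12}$$

Fix $\tau\in[t+l_c,z_c)$ and let $\tau'$ decrease to $\tau$. The vectors $x(\tau')$ are bounded by (2), and they agree with $z$ wherever $z_j\le\tau$. Any limit point lies in $K(P+c)$ and satisfies (6). Hence $z\in Z(P,c)$. Equation (12) with $\tau=t+l_c$ gives (7) for $X(d)$. This completes the induction, and the case $P=\emptyset$ gives (iii).

Now assume (iii). We verify Algorithm III in three steps.

*Step I: the algorithm is well defined.* We argue by induction on the iterations. We also show that the times $t_c$ are generated in nondecreasing order, and that

$$\text{the iteration for } c \text{ changes no coordinate with } x_j<t_c+l_c. \tag{13}$$

In particular, $x_{s(c)}$ remains equal to $t_c$ in all later iterations.

Consider the iteration for $c$, and write $t=t_c$, $s=s(c)$. The vector $x$ never decreases, so $t$ is at least every earlier starting time. At this point $x=\bigvee_{e\in E}y^e[\infty]$, and thus $y^e_s[\infty]=t$ for some $e$. If $y^e_s[t]<t$, then this coordinate would not change after time $t$: either $e=0$, or $e$ has already ended, or Lemma 4.1(c) applies. Hence $y^e_s[t]=t$, and a parent exists.

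Let $e$ be the parent of $c$, so that $v^c\in K(P_e)$ and $v^c\le x$. We claim that

$$t_c\ge t_e+l_e\qquad\text{if } e\ne0. \tag{14}$$

Suppose not, and let $e'$ be the parent of $e$. Then $v^e_s\le y^{e'}_s[t]\le t<t_e+l_e$. By Lemma 4.1(b), $t=y^e_s[t]\le v^e_s$. Hence $y^{e'}_s[t]=t$. This contradicts the choice of $e$, because $e'$ precedes it in $E$.

Let $0,c_1,\dots,c_r=c$ be the line of ancestors of $c$. We abbreviate $t_{c_i}$ to $t_i$ and $v^{c_i}$ to $v^i$. For $i<r$, relation (14) and Lemma 4.1(a) give

$$v^{i+1}_{c_i}=t_{i+1}\wedge(t_i+d_{c_i}).$$

Applying Lemma 4.1(b) successively along the line, we obtain

$$v^h_{c_i}\le t_{i+1}\wedge(t_i+d_{c_i})\qquad(i<h\le r). \tag{15}$$

If $h\le i<r$, then $c_i$ does not overrun in $v^h$. Since $v^h\le x$, this gives $v^h_{c_i}\le t_i+l_{c_i}\le t_{i+1}$. The vector $v=v^1\vee\dots\vee v^r\in M$ therefore satisfies

$$v_{c_i}\le t_{i+1}\le v_{s(c_{i+1})}\qquad(i<r).$$

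Thus $c_1,\dots,c_r$ are in series in $v$, and $r\le k$. Consequently $|P_e|=r-1<k$, and the response required in step 4 exists.

If $x_j<t_c+l_c$, then $v^c_j<t_c+l_c$, and Lemma 4.1(b) gives $y^c_j\le v^c_j\le x_j$. This proves (13).

*Step II: the output has the required durations.* The output $x$ is a maximum of elements of $M$, so it belongs to $M$. Fix $c$. We know that $x_{s(c)}=t_c$ and $y^c_c[\infty]=t_c+d_c$. Let $e\ne c$ be another member of $E$.

If $c\notin P_e$, then $y^e_c[\infty]=y^e_{s(c)}[\infty]+l_c\le t_c+d_c$. If $c\in P_e$, then $c$ is an ancestor of $e$, and (15) with Lemma 4.1(b) gives $y^e_c[\infty]\le v^e_c\le t_c+d_c$. Hence $x_c=t_c+d_c$.

*Step III: condition (4) holds.* Run the algorithm for $d$ and $d'$ side by side, and let $\theta$ be as in (4). Suppose that the two runs have so far produced the same list, starting times and responses. By Step II, each listed operation either has the same duration in both scenarios or ends no earlier than $\theta$ in both. By (11), the current vectors satisfy $x\wedge\theta=x'\wedge\theta$.

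If the next starting time $t$ in either run is less than $\theta$, both runs choose the same operation and the same $t$. All vectors $y^e[t]$ agree as well, so the runs choose the same parent and response. The argument can then be repeated.

Otherwise all remaining starting times in both runs are at least $\theta$. By (13), and because the vectors never decrease, $x\wedge\theta$ and $x'\wedge\theta$ do not change again. This proves (4), and hence (i). □

**Remark 4.1.** In (ii), $D_k$ cannot be replaced by $D_{k-1}$. Take $k$ operations with durations in $[1,2]$, each starting when the preceding one ends, and $H=2k-1$.

## 5. Computational complexity of the algorithms

**Theorem 5.1.** *For an instance as in Section 2 with serial depth $k$, Algorithm II decides whether a policy on $D$ exists in time $L^{O(k)}$ and space $L^{O(1)}$. For a rational scenario $d$, Algorithm III computes $X(d)$ in time $L^{O(k)}$ times a polynomial in the length of $d$. For fixed $k$, existence can be decided in strongly polynomial time.*

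**Proof.** Steps 1 and 2 of Algorithm II apply Algorithm I to $n^{O(k)}$ explicitly given cones, one at a time. The recursion in step 3 has $2k+1$ levels, alternating between the cones $K(P)$ and $Z(P,c)$.

By Theorem 2.1 and (5), one call of Algorithm I makes polynomially many evaluations of its map, all at integer points of magnitude $O(H)$. By Theorem 4.1, each evaluation needs $O(n^2)$ calls at the next level. Step 1 of Algorithm I normalises the argument of every call, so the lengths of the numbers do not grow with the level. Each level therefore multiplies the time by a fixed polynomial in $L$ and adds a fixed polynomial to the space. Since $k\le n$, the first statement follows.

Algorithm III evaluates $O(n^2)$ projections, each reduced to integer points by (5). Its schedules have magnitude $O(H)$, and their denominators divide a common denominator of $d$. This gives the second statement.

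For the last statement we use the theorem of Frank and Tardos [11]. Given $\omega\in\mathbb Q^r$ and a positive integer $\Lambda$, it provides $\hat\omega\in\mathbb Z^r$, of length polynomial in $r$ and $\log\Lambda$, such that $a\cdot\hat\omega$ and $a\cdot\omega$ have the same sign for all integer $a$ with $\|a\|_1<\Lambda$. The computation takes a number of arithmetic operations polynomial in $r$ and $\log\Lambda$, on numbers of polynomial length. Let $\omega$ list the finite numerical data of the instance, and take $\Lambda=(2n)^{2n+2}$.

Regard the constants in the defining maps as integer linear forms in $\omega$, using all sets $J$ in (8) and (9). For $M(P)$ these forms have $\ell_1$-norm at most $2$. Suppose that the forms defining some cone have norm at most $\lambda$. In the proof of Lemma 2.1, the non-empty polyhedra are determined by the signs of the lengths of simple cycles. Once these signs are known, the projection is a fixed min-max expression in the lengths of simple paths. All these lengths are forms of norm at most $n\lambda$. The forms defining the next cone thus have norm at most $n\lambda+1\le2n\lambda$.

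By induction, emptiness of $K(\emptyset)$ depends only on the signs of forms of norm less than $\Lambda$. So do the serial depth and the conditions on the data in Section 2. We may therefore run Algorithm II on $\hat\omega$, whose length is polynomial in $m$ and $n$. □

The dependence on $k$ cannot be removed. We use two known results. Deciding quantified Boolean formulas in disjunctive normal form is PSPACE-complete [13]. Under the exponential time hypothesis [12], no algorithm decides whether a graph with $\nu$ vertices has a $k$-clique in time $\varphi(k)\nu^{o(k)}$, for any computable $\varphi$ [7,10]. Reductions from quantified formulas to other temporal models appear in [3,5].

**Theorem 5.2.** *Deciding whether an instance as in Section 2 has a policy on $D$ is PSPACE-complete. Under the exponential time hypothesis it cannot be done in time $\varphi(k)L^{o(k)}$ for any computable $\varphi$. Both statements hold even if every uncertain duration has the range $[2,3]$.*

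**Proof.** Membership in PSPACE follows from Theorem 5.1.

Consider the following game. We are given disjoint non-empty finite sets $W_1,\dots,W_k$ and a non-empty family $\mathcal T$ of non-empty subsets of their union. In round $i$ a prescribed player, the scheduler or the adversary, chooses one element of $W_i$. The scheduler wins if the set of chosen elements contains a member of $\mathcal T$.

A quantified formula in disjunctive normal form is such a game, with $W_i$ consisting of the two literals of variable $i$. For the clique problem with $k\ge2$, let each $W_i$ be a copy of the vertex set and give all rounds to the adversary. Let $\mathcal T$ consist of the pairs from different rounds that represent equal or non-adjacent vertices. The scheduler then wins exactly when there is no $k$-clique. It remains to turn a game with $k$ rounds into an equivalent instance of polynomial size and serial depth $k$.

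Introduce times $g_0,\dots,g_k$ and $f_T$ for $T\in\mathcal T$. For each element $v$ introduce an operation with start $p_v$, end $q_v$ and duration in $[2,3]$. Put $H=4k+1$ and require, for $i=1,\dots,k$,

$$p_v\ge g_{i-1}-1\quad(v\in W_i),\qquad\max_{v\in W_i}p_v=g_{i-1},\qquad g_i=1+\max_{v\in W_i}q_v,$$

$$f_T\le q_v+1+4(k-i)\quad(T\in\mathcal T,\ v\in T\cap W_i),\qquad g_k\le\max_{T\in\mathcal T}f_T. \tag{16}$$

In each round of the adversary require also $p_v=g_{i-1}$ for all $v\in W_i$.

Taking $g_i=4i$, $p_v=g_{i-1}$, all durations equal to $3$ and $f_T=4k$ gives a solution. In every solution the operations of one round overlap pairwise, and all of them end by the time any operation of the next round starts. The serial depth is therefore $k$.

Suppose that the scheduler has a winning strategy. Put $g_0=0$. In a round of the adversary, regard the first element with largest $q_v$ as chosen. In a round of the scheduler, start the element prescribed by the strategy at $g_{i-1}$ and the others at $g_{i-1}-1$. In either case the chosen element satisfies $q_v+1=g_i$. Let $f_T$ be the minimum of its upper bounds in (16). Since $g_k\le g_i+4(k-i)$, any $T$ consisting of chosen elements has $f_T\ge g_k$. All times lie in $[-1,4k]$, so every constraint holds.

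To check (4), let $i$ be the first round in which two scenarios differ. Earlier rounds, and the starts of round $i$, are the same in both. Each end in round $i$ is either the same in both or at least $\theta$ in both. The time $g_i$ and all times in later rounds are at least $\theta$ in both. Finally, agreement below $\theta$ is preserved by adding nonnegative constants and taking minima, which covers the $f_T$. We have therefore constructed a policy.

Conversely, suppose that a policy exists. Every operation of round $i$ or later ends after $g_{i-1}$. By (4), neither $g_{i-1}$ nor the starts of round $i$ depend on the durations of these operations.

Play the game by giving chosen elements duration $3$ and all others duration $2$. In a round of the scheduler, choose an element that the policy starts at $g_{i-1}$. This choice depends only on earlier rounds, so it defines a strategy. Every resulting play has $g_i=g_0+4i$, and every unchosen $v\in W_i$ has $q_v+1\le g_i-1$. Hence $f_T\le g_k-1$ whenever $T$ contains an unchosen element. By (16), some $T$ consists of chosen elements, and the scheduler wins. □

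## 6. Conclusions

With a finite horizon, positive minimum durations and immediate observation and reaction, the difficulty of on-line synchronisation is governed by the number of uncertain operations that can occur in series. If this number is bounded, the existence of a policy is decidable in strongly polynomial time, however many operations run in parallel. If it is unbounded, the problem is PSPACE-complete.

The degree of our polynomial is inherited from Theorem 2.1 and is large. In particular, we do not establish the bound $O(m^5n^5)$ announced in [4] for known durations. Any faster method for the fixed-point step can be substituted directly in Algorithm I. A natural next question concerns a scheduler who observes only the completion of whole products.

## References

[1] M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, Internat. J. Algebra Comput. 22 (2012) 1250001.

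[2] M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell, Exponential behaviour of the Butkovič–Zimmermann algorithm for solving two-sided linear systems in max-algebra, Discrete Appl. Math. 156 (2008) 3506–3509.

[3] N. Bhargava, B.C. Williams, Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty, Artificial Intelligence 271 (2019) 1–17.

[4] P. Butkovič, K. Zimmermann, A strongly polynomial algorithm for solving two-sided linear systems in max-algebra, Discrete Appl. Math. 154 (2006) 437–446.

[5] M. Cairo, R. Rizzi, Dynamic controllability of conditional simple temporal networks is PSPACE-complete, in: Proc. TIME, 2016.

[6] H. Chen, The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case, SIAM J. Comput. 37 (2008) 1674–1701.

[7] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, J. Comput. System Sci. 72 (2006) 1346–1367.

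[8] C. Comin, Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645, 2026.

[9] C. Comin, R. Rizzi, Checking dynamic consistency of conditional hyper temporal networks via mean payoff games, Inform. and Comput. 259 (2018) 348–374.

[10] M. Cygan et al., Parameterized Algorithms, Springer, 2015, Chapter 14.

[11] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[12] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[13] L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, in: Proc. 5th ACM STOC, 1973, pp. 1–9.

[14] T. Lu, H. Xiao, Q. Fang, A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions, arXiv:2611.35463, 2026.

[15] R.H. Möhring, M. Skutella, F. Stork, Scheduling with AND/OR precedence constraints, SIAM J. Comput. 33 (2004) 393–415.

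[16] P. Morris, N. Muscettola, Temporal dynamic controllability revisited, in: Proc. AAAI, 2005, pp. 1193–1198.

[17] OpenAI, preprint on strongly polynomial linear programming, 2026, Section 6 (recursive price search); cited through [8,14].

[18] T. Vidal, H. Fargier, Handling contingency in temporal constraint networks: from consistency to controllabilities, J. Exp. Theor. Artif. Intell. 11 (1999) 23–45.

[19] U. Zwick, M. Paterson, The complexity of mean payoff games on graphs, Theoret. Comput. Sci. 158 (1996) 343–359.
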